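# How Many Graphs Should Be Embedded Together? Limit Laws for MASE Anomaly Detection with Spare Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the number $s$ of jointly embedded graphs affects anomaly detection by multiple adjacency spectral embedding (MASE), when the joint dimension exceeds the rank to leave room for an anomaly. We derive limit laws for the graph-level and vertex-level bootstrap tests. We assume independent, well-conditioned random dot product graphs of fixed rank, with $s$ fixed, comparable edge probabilities, degrees much larger than $\sqrt n$, and an eigengap condition. Consider dense rank-one graphs and joint dimension two, and let one graph's latent positions leave their subspace by any amount between the orders $n^{-1/4}$ and $1$. For $s\ge3$ the graph-level p-value converges to the Student tail $\mathbb P(|t_{s-2}|>\sqrt s)$, whatever the amount. At level $0.05$, the power tends to one for $s=2$ and $s\ge7$, and to zero for $s=3,4,5,6$. On an Erdős–Rényi baseline, every $s\ge7$ makes the unadjusted vertex tests exceed their level, and for $s\ge38$ moving one vertex causes almost all vertices to be flagged. Retaining every singular vector in the joint step removes both failures.

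## 1 Introduction

Given a time series of graphs on a common vertex set, one may ask whether a graph differs from its predecessor (GraphAD) and which vertices are responsible (VertexAD). Chen et al. (2020) address both tasks by embedding $s$ consecutive graphs with MASE (Arroyo et al., 2021) and comparing adjacent embeddings. They point out that an anomaly leaving the common subspace can be represented by raising the joint dimension. Their simulations favor $s=12$ over $s=2$. We ask whether, once spare dimensions have been provided, embedding more graphs can make detection worse, even if every added graph is free of anomalies.

Existing theory for these statistics takes the dimensions to be correctly specified. In that setting Chen et al. (2020) prove consistency against changes inside the common subspace, and Zheng and Tang (2022) obtain chi-squared limits for a studentized version. For two graphs, Tang et al. (2017) detect latent displacements of diverging Frobenius norm. Brahma et al. (2026) test equality of two subspaces at a minimax rate, which corresponds to displacements of order $n^{-1/4}$. Taing and Levin (2026) bound the error of an overspecified embedding of one graph. Zhu (2026) gives vertex-level guarantees for a different embedding, and reports in simulations that MASE can miss the anomalous direction if its joint dimension is small. To our knowledge, no limit law was available for the MASE test with spare dimensions, or for its vertex statistic.

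We obtain these laws, and they show that the answer is yes. A spare singular vector is a normalized combination of the estimation errors of the $s$ graphs. Without an anomaly, the combination is uniformly random. A small anomaly decides which combination is selected, but barely changes its length. The statistic therefore records the anomaly's shape in time and loses its size. In short windows that shape is not significant. In long windows it is significant, but it inflates the statistics of unchanged vertices.

Two ingredients have classical precedents. Nearly isotropic Gram matrices, and the fourth-root signal scale, appear in high-dimensional PCA (Hall et al., 2005; Feldman, 2021). The Beta law of a studentized residual, and the resulting ceiling on outlier statistics in small samples, go back to Thompson (1935) and Pearson and Chandra Sekar (1936). Here a ceiling arises although the statistic is never studentized.

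Section 2 gives the model and Section 3 the tests. Section 4 states the limit laws and their consequences. Section 5 discusses their scope, and Appendix A contains the proofs.

## 2 Setup

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_t$ for a standard basis vector. Row $i$ of a matrix $V$, viewed as a column, is $V_i$. Limits are taken as $n\to\infty$, and $\Rightarrow$ denotes convergence in law. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it.

**Definition 1** (*Random dot product graph*). For $X\in\mathbb R^{n\times d}$, we write $A\sim\mathrm{RDPG}(X)$ if $A$ is symmetric with zero diagonal and has independent entries $A_{ij}\sim\mathrm{Bernoulli}(X_i^\top X_j)$ for $i<j$.

### 2.2 A Latent Position Model for the Window

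We observe independent graphs
$$A^{(t)}\sim\mathrm{RDPG}(X^{(t)}),\qquad X^{(t)}=X+f_tY,\qquad t=1,\dots,s.$$
The rank $d$, the *span* $s\ge2$ and the nonconstant *profile* $f\in\mathbb R^s$ are fixed. The profile $f=e_t$ describes one anomalous graph, and a step describes a change point. The *difference* $Y\in\mathbb R^{n\times d}$ is deterministic, with $X^\top Y$ symmetric, as it is after Procrustes alignment. The null hypothesis is $Y=0$. Put $P=XX^\top$ and $P^{(t)}=X^{(t)}X^{(t)\top}$.

**Assumption 1.** There are a constant $\eta>0$ and $\rho=\rho_n\in(0,1]$, with $\rho\sqrt n\to\infty$, such that $P$ and each $P^{(t)}$ have entries in $[\eta\rho,(1-\eta)\rho]$ and $d$th eigenvalue at least $\eta n\rho$.

We call the graphs *dense* if $\rho=1$. Write $N=n\rho$, let $P=V\Lambda V^\top$ be the rank-$d$ eigendecomposition, and put $Q=I-VV^\top$. With $\sigma_{ij}^2=P_{ij}(1-P_{ij})\mathbf 1_{i\ne j}$, define
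$$D=\operatorname{diag}\Big(\sum_j\sigma_{ij}^2\Big),\qquad S=V^\top DV,\qquad J=N\Lambda^{-1},\qquad K=JSJ .$$
The leading unit eigenvector $a$ of $K$ is the direction in which the subspace is estimated least accurately.

**Assumption 2.** Either $d=1$, or $\lambda_2(K)\le(1-\eta)\lambda_1(K)$.

## 3 Methodology

Let $\widehat V^{(t)}$ contain the $d$ eigenvectors of $A^{(t)}$ whose eigenvalues are largest in magnitude. MASE with $k$ *spare dimensions* takes $\widehat V$ to be the $d+k$ leading left singular vectors of $[\widehat V^{(1)}\cdots\widehat V^{(s)}]$. It then sets
$$\widehat R^{(t)}=\widehat V^\top A^{(t)}\widehat V,\qquad \widehat X^{(t)}=\widehat V\widehat R^{(t)}.$$
When $k=d(s-1)$, we call the embedding *untruncated*.

For a fixed unit vector $c\in\mathbb R^s$ orthogonal to $\mathbf 1$, the GraphAD and VertexAD statistics are
$$y=\Big\|\sum_tc_t\widehat X^{(t)}\Big\|_F,\qquad y_i=\Big\|\sum_tc_t\widehat X_i^{(t)}\Big\|.$$
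The *successive contrast* $c=(e_t-e_{t-1})/\sqrt2$ gives the statistics of Chen et al. (2020), divided by $\sqrt2$.

We calibrate by the parametric bootstrap, resampling from a spectral estimate as in Tang et al. (2017). Let $\widetilde P$ be the rank-$d$ spectral truncation of one prespecified graph in the window. Draw $s$ independent graphs from $\widetilde P$, clipped to $[0,1]$, and recompute the statistics as $y^*$ and $y_i^*$. The p-values, before any multiplicity adjustment, are the conditional probabilities
$$p=\mathbb P^*(y^*>y),\qquad p_i=\mathbb P^*(y_i^*>y_i).$$
Throughout, the level $\alpha\in(0,1)$ is fixed.

## 4 Theory

For a vector or matrix $w$ with $n$ rows, let $\tau(w)^2=\sum_i\|\sum_j\sigma_{ij}^2w_jw_j^\top\|_F^2$. The baseline enters through
$$z=Ja,\qquad x=Vz,\qquad \nu_i=\sum_j\sigma_{ij}^2x_j^2,\qquad \nu=\sum_i\nu_i=\lambda_1(K),$$
$$\ell=\frac{VSz}{\nu},\qquad \kappa=2\nu\|\ell\|^2,\qquad r_i=\frac{\nu\,\ell_i^2}{\nu_i\|\ell\|^2}.$$
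Let $f^\circ$ be the projection of $f$ onto $\mathbf 1^\perp$, and let $\phi=f^\circ/\|f^\circ\|$. The *strength* and *shape* of the anomaly are
$$\theta_n=\frac{\|f^\circ\|^2\,\|QYX^\top x\|^2}{\tau(x)},\qquad \gamma=\langle c,\phi\rangle^2 .$$
For $d=1$ we have $\kappa=2S$ and $\theta_n\asymp\sqrt n\,\|QY\|^2$.

**Definition 2** (*Limit variable*). Let $1\le k\le s-1$, and let $\mathcal G$ be a GOE matrix on $\mathbf 1^\perp$. For $\theta<\infty$, let $\Pi_\theta$ project onto the $k$ top eigenvectors of $\theta\phi\phi^\top+\mathcal G$. Let $\Pi_\infty$ be $\phi\phi^\top$ plus a uniformly random projection of rank $k-1$ in $\{\mathbf 1,\phi\}^\perp$. Set $\beta_\theta=\|\Pi_\theta c\|^2$.

If $k=s-1$, then $\beta_\theta=1$. Otherwise, orthogonal invariance gives
$$\beta_0\sim\mathrm{Beta}\Big(\frac k2,\frac{s-1-k}2\Big),\qquad \beta_\infty\sim\gamma+(1-\gamma)\,\mathrm{Beta}\Big(\frac{k-1}2,\frac{s-1-k}2\Big),$$
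where $\beta_\infty=\gamma$ if $k=1$.

**Theorem 1** (*GraphAD*). *Suppose Assumptions 1 and 2 hold, $1\le k\le s-2$, $\|Y\|_F=o(\sqrt\rho)$, and $\theta_n\to\theta\in[0,\infty]$. Let $\Psi(v)=\mathbb P(\beta_0>v)$. Then*
$$y^2/\kappa\Rightarrow\beta_\theta,\qquad p\Rightarrow\Psi(\beta_\theta).$$

In particular, the bootstrap has the correct asymptotic level. For the vertex tests, let $\xi\sim\mathcal N(0,1)$ be independent of $\beta_\theta$. Let $q(r)$ be the upper $\alpha$-quantile of $\beta_0(r+\xi^2)$, and put
$$\psi_\theta(r)=\mathbb P\big(\beta_\theta(r+\xi^2)>q(r)\big).$$

**Theorem 2** (*VertexAD*). *Under the conditions of Theorem 1, with $k=s-1$ also allowed,*
$$\frac1n\sum_{i=1}^n\big|\mathbb P(p_i\le\alpha)-\psi_\theta(r_i)\big|\to0 .$$

If only $o(n)$ vertices move, Theorem 2 gives the average false positive rate among the others.

The untruncated embedding behaves differently. Write $\Delta=XY^\top+YX^\top$, and let $\Phi$ be the standard normal distribution function.

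**Theorem 3** (*No truncation*). *Suppose Assumption 1 holds, $k=d(s-1)$, and $\|Y\|_F=o(\sqrt\rho)$.*

1. *If $Y=0$, then $p$ is asymptotically uniform.*
2. *In general,*
$$\mathbb P(p\le\alpha)\ge\Phi\Big(\Phi^{-1}(\alpha)+\frac{\langle c,f\rangle^2\|\Delta\|_F^2}{\sqrt8\,\tau(V)}\Big)-o(1).$$
*This tends to one if $\langle c,f\rangle\ne0$ and $n^{1/4}\|Y\|_F\to\infty$.*
3. *The vertex tests satisfy $n^{-1}\sum_i|\mathbb P(p_i\le\alpha)-\alpha|\to0$.*

Parts 1 and 2 parallel results of Brahma et al. (2026) for a different statistic, and the rate $n^{-1/4}$ is not new. They provide the benchmark for the truncated embedding. Larger anomalies are detected with any number of spare dimensions.

**Proposition 4.** *Suppose Assumption 1 holds, $1\le k\le d(s-1)$, $\langle c,f\rangle\neq0$, $\|Y\|_F\to\infty$ and $\|Y\|_F=o(\sqrt N)$. Then $p\to0$ in probability.*

### 4.1 Detectability Analysis

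Take $d=k=1$. The joint dimension is then exactly the dimension spanned by $X$ and $Y$ when $QY\neq0$.

**Corollary 5.** *Suppose Assumption 1 holds, $d=k=1$, $n^{1/4}\|QY\|\to\infty$ and $\|Y\|=o(\sqrt\rho)$. Use the successive contrast at time $t$, and let $\alpha=0.05$.*

1. *Let $f=e_t$. For $s\ge3$, $p\to\mathbb P(|t_{s-2}|>\sqrt s)$ in probability, where $t_{s-2}$ is a Student variable. The power tends to one for $s=2$ and $s\ge7$, and to zero for $3\le s\le6$.*
2. *Let $f$ be a step at the middle of the window: $f_u=\mathbf 1_{u\ge t}$ with $t=\lfloor s/2\rfloor+1$. The power tends to one for $s=2$, and to zero for every $s\ge3$.*

The limits in part 1 are as follows.

| Span $s$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 12 |
|---|---|---|---|---|---|---|---|---|
| Limit of $p$ | 0 | 0.333 | 0.184 | 0.111 | 0.070 | 0.046 | 0.030 | 0.006 |

For dense graphs, Proposition 4 shows that the upper end of this range has the right order. Adding one ordinary graph to a window of two thus raises the detectable size from order $n^{-1/4}$ to order $1$. By Theorem 1, replacing the bootstrap by the exact null quantile would not help.

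**Example 6** (*Erdős–Rényi baseline*). In Corollary 5(1), let all entries of $P$ equal a fixed number in $(0,1)$. Suppose only $o(n)$ vertices move; for instance, take $Y=n^{-1/8}e_1$. Then $r_i=1$, and the average false positive rate among unmoved vertices tends to $\psi_\infty(1)$. Appendix A shows that
$$\psi_\infty(1)=0.05\ \ (s=2),\qquad \psi_\infty(1)>0.05\ \ (s\ge7),\qquad \psi_\infty(1)=1\ \ (s\ge38).$$
Hence **$s=2$ is the only span at which GraphAD is consistent and VertexAD keeps its level** in this example. The constant $38$ is not optimized.

The failure of long spans is not special to this baseline. For $f=e_t$ and the successive contrast, $\beta_\infty>1/2$. Markov's inequality gives $q(r)\le k(r+1)/(\alpha(s-1))$. Therefore $\psi_\infty(r)\to1$ as $s\to\infty$ with $k$ fixed, uniformly in $r\ge0$.

**Example 7** (*An invisible direction*). Take two equal blocks, with fixed within-block and between-block probabilities $1>p_{\rm in}>p_{\rm out}>0$, and let $X=V\Lambda^{1/2}$. Then $K$ is proportional to $\Lambda^{-2}$, so Assumption 2 holds with $a=e_2$. A difference $Y=[v\ \ 0]$ with $v\perp V$ changes expected degrees, but has $\theta_n=0$. If $n^{-1/4}\ll\|v\|\ll1$, the power tends to $\alpha$ for every contrast and every $1\le k\le s-2$. The untruncated test is consistent whenever $\langle c,f\rangle\ne0$.

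**Remark 1.** In Scenario 1 of Chen et al. (2020), $S\approx19.4$. With $d=k=1$, our limits put their null statistic near $2\sqrt S\approx8.8$ for $s=2$, and give it mean about $2.2$ for $s=12$. Both values are close to the in-control levels in their Figure 2. That scenario places opposite anomalies at two consecutive times. The transition between them has $\gamma=1$, the most favorable shape.

## 5 Discussion

### 5.1 Limitations and Extensions

Our results are asymptotic, and we report no simulations. The individual graphs are embedded at their true rank, and the span is fixed. We treat the bootstrap tests and leave the control charts aside. Sizes $\|Y\|_F$ between the orders $\sqrt\rho$ and $1$ are not covered; for dense graphs this gap is only the boundary order $1$. Assumption 2 excludes symmetric block models with three or more blocks from Theorems 1 and 2. Theorem 3 does cover them.

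### 5.2 Conclusion

With spare dimensions, the power of MASE is not monotone in the span, and long spans can invalidate its vertex tests. Both effects come from choosing the spare directions with the same noise that is then tested. For fixed rank and span, the remedy is inexpensive: keep all $sd$ singular vectors in the joint step.

## Appendix A: Proofs

### Results used

**(R1)** (Lei and Rinaldo, 2015, Theorem 5.2.) Suppose a graph has independent edges with probabilities at most $\rho$, and $n\rho\ge\log n$. Then $\|A-\mathbb EA\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$, for an absolute constant $C$.

**(R2)** (de Jong, 1987, Theorem 5.2.) Let $\xi_j$ be independent, with mean zero, variance one and $|\xi_j|\le L_n$. Let $(b_{jl})$ be symmetric with zero diagonal, and let $v_n$ be the variance of $\sum b_{jl}\xi_j\xi_l$. If $L_n^4\max_j\sum_lb_{jl}^2=o(v_n)$ and $\|(b_{jl})\|^2=o(v_n)$, then $v_n^{-1/2}\sum b_{jl}\xi_j\xi_l\Rightarrow\mathcal N(0,1)$.

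**(R3)** (Davis and Kahan, 1970.) Let $\Gamma=\Gamma_0+\mathcal E$, with both terms symmetric. Let $T$ be an orthonormal basis for a group of top or bottom eigenvectors of $\Gamma_0$, separated from the others by a gap $g$. Suppose $\|\mathcal E\|\le g/4$. The corresponding eigenspace of $\Gamma$ has the orthonormal basis
$$T'=(T+L)(I+L^\top L)^{-1/2},\qquad T^\top L=0,\qquad \|L\|=O(\|\mathcal E\|/g).$$
If also $\|\Gamma_0\|=O(g)$, then expanding and using $T^\top\Gamma_0L=0$ gives
$$T'^\top\Gamma T'=T^\top\Gamma T+O(\|\mathcal E\|^2/g).$$

### Conventions

Order symbols for matrices refer to the spectral norm, which is equivalent to the Frobenius norm at bounded rank. Put
$$m=s-1,\qquad\omega=\rho\sqrt n,\qquad\delta=1+\sqrt N\|Y\|_F,\qquad M=Q\Delta V=QYX^\top V.$$
Since $Q\Delta Q=0$ and $X^\top Y$ is symmetric,
$$2\|M\|_F^2+\|V^\top\Delta V\|_F^2=\|\Delta\|_F^2=2\|XY^\top\|_F^2+2\|X^\top Y\|_F^2\ge2\eta N\|Y\|_F^2.\tag{1}$$

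Assumption 1 gives $\|V_i\|^2\le P_{ii}/\lambda_d(P)=O(1/n)$. It also shows that all eigenvalues of $\Lambda$, $D$, $S$ and $K$ have order $N$. Hence, uniformly in $i$,
$$\|x\|\asymp\|\ell\|\asymp1,\qquad\nu_i\asymp\rho,\qquad r_i=O(1),\qquad\tau(x)\asymp\tau(V)\asymp\omega.$$

Except in the proof of Proposition 4, we assume $\|Y\|_F=o(\sqrt\rho)$. Then
$$\delta=o(\omega),\qquad\omega\le\sqrt N,\qquad\|P^{(t)}-P\|_F=O(\delta),\qquad\max_{i,j}|P_{ij}^{(t)}-P_{ij}|=o(\rho).\tag{2}$$
Let $E_t=A^{(t)}-\mathbb EA^{(t)}$ and $H_t=A^{(t)}-P$. Then $H_t=E_t+f_t\Delta+O(1)$, where the remainder $f_t^2YY^\top-\operatorname{diag}P^{(t)}$ is deterministic.

Fix a matrix $B\in\mathbb R^{s\times m}$ whose columns are an orthonormal basis of $\mathbf 1^\perp$. We use it to identify $\mathbf 1^\perp$ with $\mathbb R^m$, and keep the names $c$ and $\phi$ for $B^\top c$ and $B^\top\phi$. Define
$$G_t=QH_tV,\qquad G=[G_1\cdots G_s](B\otimes I_d),\qquad Z=\sum_tc_tH_t,\qquad\Omega=\widehat V\widehat V^\top Z\widehat V\widehat V^\top .$$
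Then $QZV=G(c\otimes I)$, $y=\|\Omega\|_F$ and $y_i=\|\Omega_i\|$. The statistics depend only on the column spaces of the embeddings, so we may choose their bases freely.

### Preliminary lemmas

**Lemma 8** (*Noise*).

1. *For deterministic $C$, $\langle C,E_t\rangle=O_P(\|C\|_F)$.*
2. *We have $\mathbb E[V^\top E_tE_uV]=\mathbf 1_{t=u}S+O(\delta)$, and $\mathcal C_{tu}:=V^\top E_tE_uV-\mathbb E[V^\top E_tE_uV]=O_P(\omega)$.*
3. *For $w=x$ or $w=V$, the matrix $[\langle E_tw,E_uw\rangle]_{t,u}$, centered and divided by $\tau(w)$, converges in law to an $s\times s$ GOE matrix. For any deterministic vertices $i_n$, it is within $o_P(1)$ of a matrix independent of all edges at $i_n$.*
4. *For all $t,u,v$, $V^\top E_tE_uE_vV=O_P(N)$.*

*Proof.* Part 1 is Chebyshev's inequality. The mean in part 2 equals $\mathbf 1_{t=u}\sum_{i,j}\operatorname{Var}(A_{ij}^{(t)})V_jV_j^\top$, so the first claim follows from (2).

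The entries in parts 2 and 3 are sums of terms $(E_t)_{ij}(E_u)_{il}$ with coefficients $O(1/n)$. The terms with $j=l$ have total variance $O(1)$. Those with $j\ne l$ are centered. They are orthogonal unless they involve the same pair of edge variables, and each pair occurs a bounded number of times. Their total variance is $O(n^3\rho^2/n^2)=O(\omega^2)$. This proves part 2.

For part 3, fix a nonzero symmetric $s\times s$ matrix $C$. By the Cramér–Wold device it suffices to treat
$$\sum_{t,u}C_{tu}\sum_i\sum_{j\ne l}\langle w_j,w_l\rangle(E_t)_{ij}(E_u)_{il}.$$
By (2), its variance is
$$(2+o(1))\|C\|_F^2\sum_i\sum_{j\ne l}\langle w_j,w_l\rangle^2\sigma_{ij}^2\sigma_{il}^2=(2+o(1))\|C\|_F^2\,\tau(w)^2 .$$
After division by $\tau(w)^2$, this matches the variance of the inner product of $C$ with a GOE matrix.

The standardized edge variables are bounded by $O(\rho^{-1/2})$. In those variables, each row of the coefficient matrix has $O(n)$ nonzero entries of size $O(\rho/n)$. The two quantities in (R2) are therefore $O(1/n)$ and $O(\rho^2)$, and both are $o(\omega^2)$. This gives the limit. Deleting the $O(n^2)$ terms that contain an edge at $i_n$ changes the sum by $O_P(\rho)$, which proves the last claim of part 3.

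An entry in part 4 is a sum over walks of length three, with coefficients $O(1/n)$. There are three cases.

- If the three edge variables are distinct, orthogonality bounds the second moment of their total by $O(n^4\rho^3/n^2)=O(N^2)$.
- There are $O(n^3)$ terms of the form $\epsilon^2\epsilon'$, with $\epsilon,\epsilon'$ distinct edge variables. The parts $(\epsilon^2-\mathbb E\epsilon^2)\epsilon'$ have total second moment $O(n\rho^2)$. The parts $(\mathbb E\epsilon^2)\epsilon'$ make up a linear form with coefficients $O(\rho)$, whose variance is $O(n^2\rho^3)$.
- The $O(n^2)$ terms of the form $\epsilon^3$ have total absolute mean $O(n\rho)$.

Each contribution is $O_P(N)$. ∎

The next lemma is deterministic. Put $h=\max_t\|H_t\|$, $\varepsilon=h/N$, $\bar G=s^{-1}\sum_tG_t$, and
$$\chi=\max_{t,u,v}\|G_u^\top H_tG_v\|+h^2\max_t\|V^\top H_tV\|.$$

**Lemma 9** (*The two stages of MASE*). *If $\varepsilon$ is sufficiently small, bases can be chosen so that $\widehat V=[\bar V\ W]$ and*
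$$\widehat V^{(t)}=V+G_t\Lambda^{-1}+O(\varepsilon^2),\qquad\bar V=V+\bar G\Lambda^{-1}+O(\varepsilon^2).$$
*Here $W$ contains the $k$ leading left singular vectors of an $n\times md$ matrix $U$ satisfying*
$$U=G(I\otimes J)+O(N\varepsilon^2),\qquad U^\top U=(I\otimes J)G^\top G(I\otimes J)+O(\chi/N+N^2\varepsilon^4).$$

*Proof.* By (R3), $\widehat V^{(t)}=(V+L_t)(I+L_t^\top L_t)^{-1/2}$, with $V^\top L_t=0$ and $L_t=O(\varepsilon)$. Invariance of this subspace under $P+H_t$ gives
$$L_t\Lambda=G_t+QH_tL_t-L_tV^\top H_tV-L_tG_t^\top L_t.$$
Substituting this identity into itself once,
$$L_t=G_t\Lambda^{-1}+QH_tG_t\Lambda^{-2}-G_t\Lambda^{-1}V^\top H_tV\Lambda^{-1}+O(\varepsilon^3).$$
Consequently
$$L_t^\top L_u=\Lambda^{-1}G_t^\top G_u\Lambda^{-1}+O(\chi/N^3+\varepsilon^4).\tag{3}$$

Multiply $[\widehat V^{(1)}\cdots\widehat V^{(s)}]$ on the right by the orthogonal matrix $[s^{-1/2}\mathbf 1\ \ B]\otimes I_d$, and call the result $[U_0\ U_1]$. Put $L=[L_1\cdots L_s](B\otimes I_d)$. Since $B^\top\mathbf 1=0$,
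$$U_0=\sqrt s\,(V+\bar G\Lambda^{-1})+O(\varepsilon^2),\qquad QU_1=L+O(\varepsilon^3),\qquad V^\top U_1=O(\varepsilon^2).$$
The Gram matrix of $[U_0\ U_1]$ is therefore $\operatorname{diag}(sI,0)+O(\varepsilon^2)$, and its lower block is $L^\top L+O(\varepsilon^4)$.

Apply (R3) to both eigenspaces of $\operatorname{diag}(sI,0)$. An orthogonal matrix $I+O(\varepsilon^2)$ makes the Gram matrix block diagonal, and changes its lower block by $O(\varepsilon^4)$. Call the transformed blocks $U_0'$ and $U_1'$. Take $\bar V=U_0'(U_0'^\top U_0')^{-1/2}$ and $U=NU_1'$, and use (3). ∎

**Lemma 10** (*Expansion of the statistics*). *Let $\mathcal C=(B\otimes I)^\top[\mathcal C_{tu}](B\otimes I)$. Then $\chi=O_P(N\delta)$, and for $1\le k\le md$,*
$$G^\top G=I\otimes S+\|f^\circ\|^2\phi\phi^\top\otimes M^\top M+\mathcal C+O_P(\delta)=I\otimes S+o_P(N),\tag{4}$$
$$U=G(I\otimes J)+O_P(1),\qquad U^\top U=(I\otimes J)G^\top G(I\otimes J)+O_P(\delta),\tag{5}$$
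$$\bar V^\top Z\bar V=V^\top ZV+O_P(1)=O_P(\delta),\qquad W^\top ZW=O_P(\delta),\tag{6}$$
$$Z\bar V=G(c\otimes I)+VV^\top ZV+O_P(1),\tag{7}$$
$$\Omega=FV^\top+VF^\top+o_P(\sqrt N),\qquad F:=WW^\top G(c\otimes I).\tag{8}$$

*Proof.* By (R1) and Lemma 8(1), $h=O_P(\sqrt N)$ and $V^\top H_tV=O_P(\delta)$. Consider $G_u^\top H_tG_v=V^\top H_uQH_tQH_vV$. Replacing each $Q$ by $I$ costs $O_P(N\delta)$, and so does replacing each $H$ by the corresponding $E$. Lemma 8(4) now gives $\chi=O_P(N\delta)$, and Lemma 9 gives (5).

Next, $G_t=QE_tV+f_tM+O(1)$, with a deterministic remainder. Multiplying out and using Lemma 8(1)–(2) gives (4). Lemma 9 gives $\bar V=V+O_P(N^{-1/2})$, which implies (7) and the first part of (6).

By (4) and (5), all singular values of $U$ have order $\sqrt N$, with probability tending to one. Thus $W=GR+O_P(N^{-1/2})$ for some $md\times k$ matrix $R=O_P(N^{-1/2})$. It follows that $W^\top ZW=O_P(\chi/N+1)=O_P(\delta)$. Finally, expand $\Omega$ using $\widehat V\widehat V^\top=\bar V\bar V^\top+WW^\top$, (6) and (7) to obtain (8). ∎

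A tilde will denote a baseline quantity computed from $\widetilde P$.

**Lemma 11** (*The bootstrap baseline*). *With a suitable basis $\widetilde V$,*
$$\max_i\|\widetilde V_i-V_i\|=o_P(n^{-1/2}),\qquad\widetilde V^\top\widetilde P\widetilde V=\Lambda+o_P(N),$$
$$\max_{i,j}|\widetilde P_{ij}-P_{ij}|=o_P(\rho),\qquad\operatorname{tr}\widetilde S=\operatorname{tr}S+O_P(\delta).$$

*Proof.* Let $t$ index the graph used, so that $\widetilde V=\widehat V^{(t)}=V+G_t\Lambda^{-1}+O_P(1/N)$. By Bernstein's inequality, an entry of $E_tV$ exceeds $\sqrt\omega$ in absolute value with probability at most $2e^{-b\sqrt n}$, for a constant $b>0$. Since $G_t=E_tV+O_P(\delta)$, we get $\max_i\|(G_t)_i\|=o_P(\omega)$. The first claim follows because $\omega/N=n^{-1/2}$.

Lemma 9 also gives $\widetilde V^\top A^{(t)}\widetilde V=\Lambda+V^\top H_tV+O_P(1)$. This proves the second claim, and the third follows from the first two. Moreover,
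$$R:=\widetilde P-P=H_t-QH_tQ+O_P(1),$$
where the remainder has bounded rank. In particular, $\|R\|_F=O_P(\sqrt N)$.

For the last claim, note that $\langle C,H_t\rangle=O_P(\delta)$ whenever $C$ is deterministic with bounded rank and norm. Put $\mathcal D=\widetilde V\widetilde V^\top-VV^\top$. Then
$$\operatorname{tr}\widetilde S-\operatorname{tr}S=\operatorname{tr}(\mathcal DD)+\operatorname{tr}\big(VV^\top(\widetilde D-D)\big)+\operatorname{tr}\big(\mathcal D(\widetilde D-D)\big).$$

The first term is $2\operatorname{tr}(V^\top DQH_tV\Lambda^{-1})+O_P(1)=O_P(\delta)$.

The second is $\sum_{i\ne j}\|V_i\|^2\{(1-2P_{ij})R_{ij}-R_{ij}^2\}$. Its quadratic part is $O_P(N/n)$. Its linear part is $\langle C,R\rangle$ for a deterministic $C$ with $\|C\|_F=O(1)$. This equals $\langle C-QCQ,H_t\rangle+O_P(1)=O_P(\delta)$.

By Cauchy–Schwarz, the third is at most a constant times $n^{-1/2}\|\widetilde V-V\|_F\cdot\sqrt n\|R\|_F=O_P(1)$. ∎

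With probability tending to one, therefore, no clipping occurs, and $\widetilde P$ satisfies each assumption imposed on $P$, with $\eta/2$ in place of $\eta$. Also $\widetilde S=S+o_P(N)$ and $\widetilde\tau(\widetilde V)/\tau(V)\to1$ in probability. Under Assumption 2 we have $\widetilde a=\pm a+o_P(1)$. Hence $\widetilde\kappa/\kappa$, $\|\widetilde\ell\|/\|\ell\|$ and $\widetilde\nu_i/\nu_i$ tend to one, and $\widetilde r_i-r_i$ tends to zero, in probability and uniformly in $i$.

Our null limits hold along every deterministic sequence of admissible baselines. They thus hold uniformly over such baselines, and apply conditionally to $\widetilde P$.

### Proof of Theorem 1

The argument through (10) is valid for $1\le k\le m$. Put $C=\|f^\circ\|^2JM^\top MJ$. This matrix is positive semidefinite, with $\|C\|=o(N)$ and $a^\top Ca=\theta_n\tau(x)$. By (4) and (5), $U^\top U=\Gamma_0+\mathcal E$, where
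$$\Gamma_0=(I-\phi\phi^\top)\otimes K+\phi\phi^\top\otimes(K+C),\qquad\mathcal E=(I\otimes J)\,\mathcal C\,(I\otimes J)+o_P(\omega).$$

*Reduction to an $m\times m$ matrix.* By Assumption 2, the top eigenvector of $K+C$ is $a'=a+o(1)$. Apply (R3), taking as the perturbation the part of $C$ that couples $a$ to $a^\perp$. Since $\|Ca\|^2\le\|C\|\,a^\top Ca$,
$$\lambda_1(K+C)-\nu=a^\top Ca+O(\|Ca\|^2/N)=(1+o(1))\,\theta_n\tau(x).$$
The top $m$ eigenvectors of $\Gamma_0$ span the range of the isometry
$$T=(I-\phi\phi^\top)\otimes a+\phi\phi^\top\otimes a'=I\otimes a+o(1).$$
They are separated from the others by a gap of order $N$. If $d=1$ there are no others, and we take $T'=T=I$ below.

Since $\mathcal E=O_P(\omega)$, (R3) gives a basis $T'=T+o_P(1)$ of the top $m$-dimensional eigenspace of $U^\top U$ such that
$$\frac{T'^\top U^\top UT'-\nu I}{\tau(x)}=(1+o(1))\,\theta_n\phi\phi^\top+\mathcal G_n,\qquad\mathcal G_n=\frac{(I\otimes z)^\top\mathcal C\,(I\otimes z)}{\tau(x)}+o_P(1).\tag{9}$$
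By Lemma 8(3), $\mathcal G_n\Rightarrow\mathcal G$.

*The spare directions.* Let $\Pi_n'$ project onto the top $k$ eigenvectors of the matrix in (9). For finite $\theta$, the limiting matrix almost surely has simple spectrum, so $\Pi_n'\Rightarrow\Pi_\theta$.

For $\theta=\infty$, apply (R3) with a gap of order $\theta_n$. The top eigenvector tends to $\pm\phi$. On its complement, the matrix is within $o_P(1)$ of the compression of $\mathcal G_n$ to $\phi^\perp$, which converges to a GOE matrix. Again $\Pi_n'\Rightarrow\Pi_\theta$.

The top-$k$ projection of $U^\top U$ is thus $\Pi_n'\otimes aa^\top+o_P(1)$, and the associated eigenvalues are $\nu(1+o_P(1))$. By (5),
$$WW^\top=\nu^{-1}G(\Pi_n'\otimes zz^\top)G^\top+o_P(1).$$

*The statistic.* Insert this into (8) and use (4). With $u=G(\Pi_n'c\otimes z)$, we obtain
$$\Omega=u\ell^\top+\ell u^\top+o_P(\sqrt N),\qquad u\perp\ell,\qquad\|u\|^2=\nu\|\Pi_n'c\|^2+o_P(N).\tag{10}$$
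Hence $y^2/\kappa=\|\Pi_n'c\|^2+o_P(1)\Rightarrow\beta_\theta$.

For $k\le s-2$, the law of $\beta_0$ is continuous. Applying the case $Y=0$ to $\widetilde P$ gives $p=\Psi(y^2/\kappa)+o_P(1)$. ∎

### Proof of Theorem 2

Let $\zeta_i=\nu_i^{-1/2}B^\top\big((E_tx)_i\big)_{t\le s}$, and define $\bar y_i\ge0$ by
$$\bar y_i^2=\nu_i\|\ell\|^2\big\{(\zeta_i^\top\Pi_n'c)^2+r_i\|\Pi_n'c\|^2\big\}.$$
Row $i$ of $u\ell^\top+\ell u^\top$ has squared norm $u_i^2\|\ell\|^2+\ell_i^2\|u\|^2$. Since $G_t=E_tV+O_P(\delta)$, the vector $u$ is within $O_P(\delta)$ of $(\sqrt{\nu_i}\,\zeta_i^\top\Pi_n'c)_{i\le n}$. Thus (10) gives
$$\sum_i(y_i-\bar y_i)^2=o_P(n\rho).\tag{11}$$
By bounded convergence, $n^{-1}\sum_i\mathbb E\min\{1,(y_i-\bar y_i)^2/\rho\}\to0$. So there are deterministic sets $\mathcal I_n$ of $n-o(n)$ vertices such that $y_{i_n}-\bar y_{i_n}=o_P(\sqrt\rho)$ along every sequence $i_n\in\mathcal I_n$.

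Fix such a sequence, and pass to a subsequence on which $r_{i_n}\to r$. The summands of $\zeta_{i_n}$ are $O(N^{-1/2})$, so Lindeberg's theorem and (2) give $\zeta_{i_n}\Rightarrow\mathcal N(0,I_m)$. By Lemma 8(3), this vector is asymptotically independent of $\mathcal G_n$, and hence of $\Pi_n'$. Therefore
$$\frac{y_{i_n}^2}{\nu_{i_n}\|\ell\|^2}\Rightarrow\beta_\theta(r+\xi^2).\tag{12}$$

The law of $\beta_0(r+\xi^2)$ is continuous, and its support is an interval. Thus $q(r)$ is unique, positive and continuous in $r$. When $Y=0$, (12) shows that the upper $\alpha$-quantile of $y_i^2$ is $\nu_i\|\ell\|^2q(r_i)+o(\rho)$, uniformly over $i\in\mathcal I_n$.

Apply this to $\widetilde P$ and use Lemma 11. For each $\epsilon>0$, the expected number of vertices whose bootstrap quantile differs from $\nu_i\|\ell\|^2q(r_i)$ by more than $\epsilon\rho$ is $o(n)$. Now $p_i\le\alpha$ exactly when $y_i^2$ is at least its bootstrap quantile. The limit in (12) has no atom at $q(r)$, so letting $\epsilon\downarrow0$ completes the proof. ∎

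### Proof of Theorem 3

Here $W$ spans the range of $U$. By (5)–(7) and $\bar V=V+O_P(N^{-1/2})$, we have $(I-\widehat V\widehat V^\top)Z\bar V=O_P(1)$. Pythagoras' theorem gives
$$y^2=2\|Z\bar V\|_F^2-\|\bar V^\top Z\bar V\|_F^2+\|W^\top ZW\|_F^2+O_P(1).$$
By Lemma 9,
$$\|Z\bar V\|_F^2=\|ZV\|_F^2+2\langle ZV,Z\bar G\Lambda^{-1}\rangle+O_P(1).$$
Splitting $ZV=QZV+VV^\top ZV$ shows that the inner product is $O(\chi/N)=O_P(\delta)$. Together with (6), this gives
$$y^2=2\|QZV\|_F^2+\|V^\top ZV\|_F^2+\|W^\top ZW\|_F^2+O_P(\delta).$$
Now use (1), (4) and $V^\top ZV=\langle c,f\rangle V^\top\Delta V+O_P(1)$:
$$y^2-2\operatorname{tr}S=\langle c,f\rangle^2\|\Delta\|_F^2+2\sum_{t,u}c_tc_u\operatorname{tr}\mathcal C_{tu}+\|W^\top ZW\|_F^2+o_P(\omega).\tag{13}$$

By Lemma 8(3), the second term on the right, divided by $\sqrt8\,\tau(V)$, is asymptotically standard normal. The third is nonnegative, and is $O_P(1)$ when $Y=0$. The resulting null limit and Lemma 11 yield
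$$p=1-\Phi\Big(\frac{y^2-2\operatorname{tr}S}{\sqrt8\,\tau(V)}\Big)+o_P(1).$$
Parts 1 and 2 follow from (13), because (1) gives $\|\Delta\|_F^2/\tau(V)\gtrsim\sqrt n\,\|Y\|_F^2$.

For part 3, (5) gives $F=G(c\otimes I)+O_P(1)$ in (8). Hence (11) holds with
$$\bar y_i^2=\Big\|\sum_tc_t(E_tV)_i\Big\|^2+V_i^\top SV_i .$$
Take a sequence of vertices along which $\rho^{-1}\sum_j\sigma_{ij}^2V_jV_j^\top\to\Sigma$ and $\rho^{-1}V_i^\top SV_i\to r$. These parameters range over a compact set, and $\Sigma$ is positive definite. Lindeberg's theorem gives $\bar y_i^2/\rho\Rightarrow\|\mathcal N(0,\Sigma)\|^2+r$.

This limit does not depend on $Y$. It is continuous with interval support, and Lemma 11 shows that its parameters are estimated uniformly consistently. The quantile argument in the proof of Theorem 2 therefore applies, with limiting rejection probability $\alpha$. ∎

### Proof of Proposition 4

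Now $\sqrt N\ll\delta\ll N$ and $H_t=f_t\Delta+o_P(\delta)$. Lemma 9 applies with $\varepsilon=O_P(\delta/N)=o_P(1)$, and gives
$$\bar V=V+o_P(1),\qquad U=\|f^\circ\|\,\phi^\top\otimes MJ+o_P(\delta).$$
The first column $w$ of $W$ satisfies $\|w^\top U\|=\|U\|$. Since $J$ is well conditioned, $\|w^\top M\|\ge b\|M\|-o_P(\delta)$ for a constant $b>0$. Also $w^\top V=o_P(1)$, so
$$w^\top Z\bar V=\langle c,f\rangle w^\top M+o_P(\delta),\qquad\bar V^\top Z\bar V=\langle c,f\rangle V^\top\Delta V+o_P(\delta).$$
By (1), $y\ge b'\delta-o_P(\delta)$ for a constant $b'>0$.

Apply Lemma 11 with the resampled graph's own matrix $P^{(t)}$ as the baseline and with zero difference. With probability tending to one, the entries of $\widetilde P$ are at most $\rho$. Then (R1) gives $y^*=O(\sqrt N)=o(\delta)$ with conditional probability tending to one. Hence $p\to0$ in probability. ∎

### Proof of Corollary 5 and the bounds in Example 6

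For $s=2$ the embedding is untruncated, and all claims follow from Theorem 3.

For $s\ge3$ we have $\theta=\infty$ and $\beta_\infty=\gamma$. The variable $(s-2)\beta_0/(1-\beta_0)$ has the law of $t_{s-2}^2$. By Theorem 1,
$$p\to\mathbb P\Big(t_{s-2}^2>\frac{(s-2)\gamma}{1-\gamma}\Big).$$
Two-sided Student tails decrease to the normal tail as the degrees of freedom increase (Ghosh, 1973).

If $f=e_t$, then $\gamma=s/(2(s-1))$ and the threshold equals $s$. The limit therefore decreases in $s$. It is $0.0705$ at $s=6$ and $0.0457$ at $s=7$, which proves part 1.

For a step after $j=\lfloor s/2\rfloor$ graphs, $\gamma=s/(2j(s-j))$. The threshold is $2$ for even $s$, and $2+2/(s^2-2s-1)\le3$ for odd $s$. The limit is thus at least $2(1-\Phi(\sqrt3))>0.08$, which proves part 2.

For Example 6, $\mathbb E\beta_0^2=3/(s^2-1)$ and $\mathbb E(1+\xi^2)^2=6$. Hence
$$\mathbb P\big(\beta_0(1+\xi^2)>v\big)\le\frac{18}{(s^2-1)v^2}.$$
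If $s\ge7$, then $(s^2-1)\gamma^2\ge49/3$, and the bound at $v=4.84\gamma$ is below $0.048$. Thus $q(1)<4.84\gamma$, and
$$\psi_\infty(1)=\mathbb P\big(\gamma(1+\xi^2)>q(1)\big)\ge\mathbb P(\xi^2>3.84)>0.05.$$
If $s\ge38$, the bound at $v=1/2$ is at most $72/1443<0.05$. Then $q(1)\le1/2<\gamma$, so $\psi_\infty(1)=1$. ∎
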